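# Source sink flows in batches: the cost of the remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

A demand $d=kC+r$, with $0<r<C$, is to be shipped from the source to the sink of a directed network in which flow costs are linear and capacity is sold in batches of $C$ units. If one full batch can be shipped at cost $\alpha$, the last $r$ units add between $(r/C)\alpha$ and $\alpha$ to the optimal cost. We ask whether this interval can be narrowed efficiently. For fixed $C$ and $r$, with $k$ part of the input, we show that distinguishing its lower end from an arbitrarily small neighborhood of its upper end is NP-hard, and W[1]-hard with parameter $k$. Unless P = NP, the best approximation factor for the cost of the remainder is therefore exactly $C/r$. With no complexity assumption, we give networks on $n$ nodes where any cost-independent linear relaxation that always closes a fixed fraction of the natural integrality gap needs $2^{\Omega(n^{1/7})}$ inequalities. For each $k\ge1$, $C$ and $r$, we also show that the extended formulation of Chopra, Gilboa and Sastry has worst-case integrality gap exactly $kC/d+1/(k+1)$. The same number is the worst-case ratio of the cut set relaxation and of the shortest path heuristic. These results carry over to the two-facility problem without flow costs.

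*Keywords:* Network design; Integrality gap; Extended formulations; Hardness of approximation

## 1. Introduction

An instance of the one-facility, one-commodity problem (OFOC) consists of a directed graph $G=(V,A)$, a source $s$, a sink $t$, a batch size $C$ and a demand $d$. On arc $a$, a batch of capacity costs $w_a\ge 0$ and a unit of flow costs $p_a\ge0$. A solution is an $s$–$t$ flow $f$ of value $d$ together with an integer vector $y$ such that $Cy\ge f$. Its cost is $wy+pf$, and $Z$ denotes the least cost of a solution. Throughout, $d=kC+r$ with integers $k\ge1$ and $0<r<C$, and $\rho=r/C$.

Problems of this kind model the leasing of transmission lines and the dispatch of trucks. Magnanti and Mirchandani [10] studied the single-pair case in undirected networks, and cut set inequalities for more general models are treated in [2, 3]. The closest work to ours is that of Chopra, Gilboa and Sastry [7]. They proved OFOC NP-hard, solved it in polynomial time for fixed $k$, and showed that a heuristic using two shortest paths has ratio at most $(k+1)/k$. The last two results together give a polynomial approximation scheme. They also introduced a compact extended formulation, whose LP-relaxation had an integer optimum in all their experiments. Sastry [12] later gave an $O(|V|^3 3^{|V|})$ algorithm and a quasi-integral reformulation. When the batch size varies by arc, a factor of 2 is achievable (see [6]).

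In these results the large demands look easy because full batches are easy. Let $\alpha$ and $\beta$ be the $s$–$t$ distances for the arc lengths $w_a+Cp_a$ and $w_a+rp_a$, respectively. Every unit of demand costs at least $\alpha/C$, so the optimal cost of $kC$ units is exactly $k\alpha$. All the difficulty lies in the *cost of the remainder*,
$$\Delta=Z-k\alpha .$$
The heuristic of [7] ships the remainder separately, at total cost $Z^h=k\alpha+\beta$. Hence
$$\rho\alpha\le\Delta\le\beta\le\alpha. \tag{1}$$
At one extreme the remainder is charged pro rata, and at the other it costs as much as a full batch. Can an efficient algorithm, or a compact formulation, tell these extremes apart? We have not found this question in the literature. The reduction in [7] takes a remainder that shrinks with the size of the instance, so it does not cover, say, half a batch.

We show that the answer is negative for every fixed $C$ and $r$, when $k$ is unrestricted. For any fixed small $\varepsilon>0$, it is NP-hard, and W[1]-hard in $k$, to distinguish $\Delta=\rho\alpha$ from $\Delta\ge(1-\varepsilon)\alpha$. Thus the factor $C/r$ given by (1) is best possible unless P = NP. Unless FPT = W[1], the exact algorithm of [7] cannot be replaced by a fixed-parameter algorithm, nor their approximation scheme by an efficient one. For linear relaxations that do not depend on the costs, we prove a corresponding lower bound on size unconditionally.

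For each individual demand we determine the worst case of the methods in [7]. The heuristic, the cut set relaxation and the extended formulation all have worst-case ratio exactly
$$\gamma=\frac{kC}{d}+\frac1{k+1}=1+\frac{k(1-\rho)}{(k+1)(k+\rho)} . \tag{2}$$
For $C=10$ and $d=11$, one of the cases tested in [7], this is about $1.41$. The supremum of $\gamma$ over all parameters is $3/2$.

All the lower bounds come from one family of acyclic networks, in which the remainder winds around the full batches. Three ingredients are borrowed. Checking a certificate in one pass by evaluating a polynomial is the fingerprinting idea used by Lipton [9] and Condon [8]. Covering graphs of large girth are a standard device. The bound on formulation size rests on the strengthening by Braun and Pokutta [5] of Rothvoss's theorem [11] on the matching polytope. The PCP theorem is not used.

Section 2 proves the upper bounds and introduces the networks. Section 3 contains the hardness results. Section 4 treats the extended formulation of [7] and then arbitrary ones. Section 5 transfers the results to two facilities.

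We assume that $t$ is reachable from $s$ and that $\alpha>0$. Flows are nonnegative and go from $s$ to $t$. Paths are simple and, unless called directed, may use arcs forward or backward.

## 2. Bounds for OFOC

### 2.1. Regular solutions

Let $P$ be an $s$–$t$ path. Let $\chi_a$ be $1$ on its forward arcs, $-1$ on its backward arcs and $0$ elsewhere. Let $z$ be an integer flow of value $k$ with $z_a\ge1$ on the backward arcs of $P$. We call
$$f=Cz+r\chi,\qquad y=\lceil f/C\rceil$$
a *regular solution* with *free path* $P$. Note that $y\ge z$. The following is essentially Proposition 3.1 of [7], and we include a proof for completeness.

**Proposition 2.1.** *Some optimal solution is regular.*

**Proof.** Let $f^*$ be an optimal flow. Consider the polytope of flows of value $d$ with $C\lfloor f^*/C\rfloor\le f\le C\lceil f^*/C\rceil$. A vertex $f$ minimizing $pf$ is again optimal, and the arcs on which $f$ is not a multiple of $C$ form a forest. By conservation modulo $C$, this forest meets $s$ and $t$ and has no other leaf. It is therefore an $s$–$t$ path, and $f\equiv r\chi \pmod C$. Take $z=(f-r\chi)/C$. □

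### 2.2. The heuristic and the relaxations

Dropping the integrality of $y$ gives the *natural relaxation*, of value $(k+\rho)\alpha$. Let $Z^{c}$ be its value after adding all *cut set inequalities*
$$\sum_{a\in B_1}f_a+r\sum_{a\in B_2}y_a+\sum_{a\in B_3}\big((C-r)y_a-f_a\big)\ge r(k+1). \tag{3}$$
Here $B_1,B_2$ partition the arcs leaving the source side of an $s$–$t$ cut, and $B_3$ is any set of arcs entering that side.

The LP-relaxation of the extended formulation EFO of [7] has nonnegative arc vectors $e,g,h,y$. The vector $e-g$ satisfies the conservation equations of a flow of value 1, the vector $h+g$ is a flow of value $k$, and
$$y\ge e+g+h,\qquad f=re+(C-r)g+Ch .$$
Let $Z^{e}$ be the minimum of $wy+pf$ under these constraints. Every regular solution is represented: let $e$ and $g$ mark the forward and backward arcs of $P$, and put $h=z-g$. Together with Theorem 5.3 of [7], this gives
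$$Z^c\le Z^e\le Z\le Z^h. \tag{4}$$

**Proposition 2.2.** *$Z^h\le\gamma Z^c$.*

**Proof.** Let $(y,f)$ attain $Z^c$, and give arc $a$ the capacity $\min\{y_a,f_a/r\}$. By (3) with $B_3=\emptyset$, every $s$–$t$ cut has capacity at least $k+1$. These capacities therefore admit a flow $x$ of value $k+1$, and
$$Z^c\ge (w+rp)x\ge(k+1)\beta .$$
Also $Z^c\ge(k+\rho)\alpha$. Hence $k\alpha+\beta\le\big(\frac{k}{k+\rho}+\frac1{k+1}\big)Z^c$. □

### 2.3. Spiral networks

Fix an integer $\ell>k$. A *spiral network* has $s$ at position $0$, $t$ at position $\ell$, and a nonempty set $X_i$ of *gates* at each position $i=1,\dots,\ell-1$. A gate $x$ is an arc $(x',x'')$ of zero cost, with two nodes of its own. Some pairs in $X_i\times X_{i+1}$ are designated *short links*, and some pairs in $X_i\times X_{i+k}$ *long links*. The remaining arcs are of two kinds.

* The *short arcs* are $(x',\bar x'')$ for each short link $(x,\bar x)$, $(s,x'')$ for $x\in X_1$, and $(x',t)$ for $x\in X_{\ell-1}$.
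* The *long arcs* are $(x'',\bar x')$ for each long link $(x,\bar x)$, $(s,x')$ for $x\in X_i$ with $i\le k$, and $(x'',t)$ for $x\in X_i$ with $i\ge\ell-k$.

The *span* of an arc or directed path is its final position minus its initial position. Short arcs have $w_a=0$ and $p_a=1/C$. Long arcs have $w_a$ equal to their span and $p_a=0$.

The network is acyclic. On every arc $w_a+Cp_a$ equals the span, so $\alpha=\ell$, and any solution costs $(k+\rho)\ell+\sum_a w_a(y_a-f_a/C)$. For a regular solution, let $W^+$ and $W^-$ be the total spans of the forward and backward long arcs of $P$. Its cost is
$$(k+\rho)\ell+(1-\rho)W^++\rho W^-. \tag{5}$$

A *transversal* is a choice of gates $x_i\in X_i$ in which all pairs $(x_i,x_{i+1})$ are short links and all pairs $(x_i,x_{i+k})$ are long links.

**Lemma 2.1.** *A transversal gives a regular solution of cost $(k+\rho)\ell$.*

**Proof.** Let $z$ be the sum of the directed paths $s,x_i',x_i'',x_{i+k}',x_{i+k}'',\dots,t$ for $i=1,\dots,k$. Let $P$ be $s,x_1'',x_1',x_2'',x_2',\dots,t$. The backward arcs of $P$ are the gates $x_i$, on which $z=1$. Since $P$ has no long arc, (5) gives the cost. □

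**Lemma 2.2.** *On a directed path, a long arc of span $k$ lies between any two short arcs. If the path has span $\lambda$, its long arcs have total span at least $k(\lambda-1)/(k+1)$.*

**Proof.** Only long arcs leave a node $x''$, which proves the first statement. If the long arcs have total span $W$, there are thus at most $W/k+1$ short arcs, and $\lambda\le W+W/k+1$. □

**Proposition 2.3.** *For every $k\ge1$, $C$ and $r$, the supremum of $Z^h/Z$ is $\gamma$.*

**Proof.** The upper bound follows from Proposition 2.2 and (4). Take one gate at each position, with all links present. The two lemmas give $Z=(k+\rho)\ell$ and $\beta\ge\rho\ell+(1-\rho)k(\ell-1)/(k+1)$. Let $\ell\to\infty$ and compare with (2). □

## 3. The cost of the remainder is hard to approximate

In this section $C$, $r$ and $0<\varepsilon<1-\rho$ are fixed.

### 3.1. The construction

We start from nonempty lists $S_1,\dots,S_H$, with $H\ge2$, of vectors in $\mathbb Z^D$ whose entries are at most $L$ in absolute value. A *zero-sum selection* is a choice of $\sigma_j\in S_j$ with $\sigma_1+\dots+\sigma_H=0$. Some members of each list may be *marked*. Marks are needed only in Section 4.2.

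The full batches will store a selection, and the free path will test it once in each turn of the spiral. Nothing prevents a full batch from using short arcs, and thereby changing what it stores. However, Lemma 2.2 shows that it can do this only slowly. We therefore store each vector in many more batches than there are turns.

Set
$$T=\lceil 3C/\varepsilon\rceil,\qquad R=T(D+3),\qquad K=TH,$$
$$M=(K+1)R+2CR(R+1)+1,\qquad k=KM,\qquad \ell=Rk+1 .$$
Let $q$ be the least prime greater than $\max\{R,HL\}$. For a vector $\sigma=(c_1,\dots,c_D)$, write $\sigma(\tau)=\sum_i c_i\tau^{i-1}\in\mathbb F_q$.

Position $(\tau-1)k+m$, where $1\le\tau\le R$ and $1\le m\le k$, lies in *turn* $\tau$ and *column* $m$. Divide the columns into $T$ consecutive *sectors*. Divide each sector into $H$ consecutive *registers* of $M$ columns each, of types $1,\dots,H$ in this order.

At a position in turn $\tau$ and in a register of type $j$, the gates are pairs $(\sigma,u)\in S_j\times\mathbb F_q$. Such a gate has *label* $\sigma$, *entry state* $u$ and *exit state* $u+\sigma(\tau)$. For $j=1$ we keep only the gates with entry state $0$, and for $j=H$ only those with exit state $0$. The links are as follows.

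(i) Gates $k$ positions apart have a long link if their labels agree.

(ii) Gates at consecutive positions in the same register have a short link if they are the same pair.

(iii) Gates at consecutive positions in different registers have a short link if the exit state of the first is the entry state of the second.

Finally, add a *surcharge* of $2\ell/M$ to $w_a$ on each long arc $(s,x')$ for which the label of $x$ is marked in its list. We still have $\alpha=\ell$, because a directed path can leave $s$ by a short arc and continue to $t$ by long arcs and gates. The construction takes time polynomial in $H$, $D$, $L$ and the list sizes, and $k$ depends only on $H$ and $D$.

**Lemma 3.1.** *Each zero-sum selection gives a regular solution that does not depend on the marks. If $\mu$ members of the selection are marked, its cost is $(k+\rho+2T\mu)\ell$.*

**Proof.** In turn $\tau$ and in each register of type $j$, choose the gates $(\sigma_j,\ \sigma_1(\tau)+\dots+\sigma_{j-1}(\tau))$. They form a transversal. The solution of Lemma 2.1 buys one batch on each of $TM\mu$ surcharged arcs. □

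### 3.2. Structure of cheap solutions

Fix a register, a turn and a pair $(\sigma,u)$ occurring there. The corresponding gates $x_1,\dots,x_M$ and the short arcs between them form a path
$$x_1'',x_1',x_2'',x_2',\dots,x_M'',x_M',$$
which we call a *track*. Its *entry* is $x_1''$ and its *exit* is $x_M'$. Every arc outside the track that meets one of its other nodes is long.

**Lemma 3.2.** *If $Z<(k+1-\varepsilon)\ell$, there is a zero-sum selection with no marked member.*

**Proof.** Take a regular optimal solution, given by $z$ and $P$. Its cost is (5) plus the surcharges. Since $\rho$ and $1-\rho$ are at least $1/C$, we have
$$W^+<(1-\varepsilon)\ell,\qquad W^++W^-<C\ell, \tag{6}$$
and the surcharges total less than $\ell$. Let $P^\circ$ be $P$ with $s$ and $t$ removed, and let $\Lambda$ be its number of long arcs. Each has span $k$, and $\ell\le 2Rk$, so
$$\Lambda\le 2CR. \tag{7}$$

*Step 1: Batches and loaded labels.* Decompose $z$ into $k$ directed $s$–$t$ paths, which we call *batches*. Every backward arc of $P$ lies on a batch. A batch contains at most one arc of any track, because its next arc is long and takes it beyond that track. A batch also has at most $R$ short arcs. Otherwise its span would be at least $Rk+R+1>\ell$ by Lemma 2.2.

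Call a column *deep* if it is not among the first $R$ columns of its register. Suppose a batch visits a node with label $\sigma$ in a deep column of register $b$. Entering $b$ by a short arc and then reaching that column would take more than $R$ short arcs. So the batch entered $b$ by a long arc from $s$ and has stayed in $b$. Arcs within a register preserve labels, so that first arc leads to a gate with label $\sigma$.

Let $n(b,\sigma)$ count the batches whose first arc is a long arc to a gate of register $b$ with label $\sigma$. Then
$$\sum_{b,\sigma}n(b,\sigma)\le KM. \tag{8}$$
Say that $\sigma$ is *loaded* in $b$ if $n(b,\sigma)\ge M-R$. A loaded label is unmarked, since otherwise the surcharges would be at least $(M-R)2\ell/M\ge\ell$.

If $P$ contains a whole track, its label is loaded in its register. Indeed, depending on the direction of traversal, either all the gates or all the short arcs of the track are backward arcs of $P$. In both cases $M-R$ of them have their head in a deep column, and these lie on distinct batches.

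*Step 2: The free path makes many revolutions.* Assign integer *levels* along $P^\circ$. The first node gets its column number. The level rises by one on a forward short arc, falls by one on a backward short arc, and is otherwise unchanged. Thus level and column agree modulo $k$.

Let $\Theta$ be the last level minus the first. Adding signed spans along $P$ gives $\ell\le\Theta+2+W^+$, so $\Theta+2>\varepsilon\ell$ by (6). A *revolution* is an interval $\{ik+1,\dots,ik+k\}$, with $i$ an integer, lying strictly between the first and last levels. If there are $\nu$ revolutions, then $\Theta-1\le\nu k+2(k-1)$. Hence $\varepsilon Rk<\Theta+2\le(\nu+3)k$, and
$$\nu>3C(D+3)-3\ge 2C(D+3)+D .$$
By (7),
$$\nu T>\Lambda+TD. \tag{9}$$

Let $I$ be an interval of levels within a revolution. Take the first node of $P^\circ$ at level $\max I+1$, and the last node before it at level $\min I-1$. The subpath strictly between them is the *passage* of $I$. All its levels lie in $I$. It starts at a node $x''$ in the first column of $I$ and ends at a node $\bar x'$ in the last. Passages of disjoint intervals are node-disjoint. Call a passage *clean* if it has no long arc. A clean passage stays within one turn.

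*Step 3: No register has two loaded labels.* Fix a revolution, which exists by (9), and identify its levels with the columns. Each long arc of $P^\circ$ has both ends in one column. Let $\Lambda_b$ be the number of these arcs in register $b$.

Delete from $b$ the columns containing such an arc. The rest form at most $\Lambda_b+1$ intervals. The passage of each interval is clean. It is therefore part of a single track and contains a backward gate in every column of the interval. Discard the first $R$ of these gates in each interval, or all of them if there are fewer. At least $M-\Lambda_b-R(\Lambda_b+1)$ gates remain, all in deep columns and each on a batch.

No batch contains two of the remaining gates. Two from the same interval lie on one track. Two from different intervals are more than $R$ columns apart, and by Step 1 a batch containing both would have to move between them inside $b$ with at most $R$ short arcs. It follows from Step 1 that
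$$\sum_\sigma n(b,\sigma)\ge M-R-(R+1)\Lambda_b .$$
Suppose some register had two loaded labels. Using $2(M-R)$ for that register and the last inequality for the others, (8) gives
$$KM\ge(K+1)(M-R)-(R+1)\Lambda .$$
By (7), this means $M\le(K+1)R+2CR(R+1)$, contrary to the choice of $M$.

*Step 4: Some sector stores a zero-sum selection.* There is one passage for each revolution and sector. At most $\Lambda$ of these $\nu T$ passages are not clean. By (9), some sector has more than $D$ clean passages. Fix this sector and consider one such passage, in turn $\tau$.

The passage runs from the entry of a track in the first register to the exit of a track in the last. It consists of whole tracks and of short arcs of type (iii) inside the sector, and it contains a track of every register. By Steps 1 and 3, the register of type $j$ has a unique loaded label $\sigma_j$. This label is unmarked, and every track of the passage in that register carries it.

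Give the entry and exit of a track the entry and exit states of its gates. Say that exits in the register of type $j$ and entries in the register of type $j+1$ lie on *boundary* $j$, for $0\le j\le H$. We claim that every node of the passage on boundary $j$ has state $\sigma_1(\tau)+\dots+\sigma_j(\tau)$. This holds at the first node, which has state $0$. An arc of type (iii) preserves both boundary and state. A track between boundaries $j-1$ and $j$ adds $\sigma_j(\tau)$ in one direction and subtracts it in the other. This proves the claim. The last node has state $0$, so
$$\sigma_1(\tau)+\dots+\sigma_H(\tau)=0 . \tag{10}$$

The passage begins with the track $(\sigma_1,0)$ of turn $\tau$. Distinct clean passages of the sector are disjoint, so they lie in distinct turns. Since $q>R$, the polynomial in (10) has more than $D$ roots in $\mathbb F_q$. Its degree is less than $D$, so all entries of $\sigma_1+\dots+\sigma_H$ are divisible by $q$. Their absolute values are at most $HL<q$, and hence they are zero. □

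### 3.3. Hardness of approximation

**Theorem 3.1.** *Fix $0<r<C$ and $0<\varepsilon<1-\rho$, and let $k$ be part of the input. Distinguishing instances of OFOC with $\Delta=\rho\alpha$ from those with $\Delta\ge(1-\varepsilon)\alpha$ is NP-hard, and W[1]-hard with parameter $k$, even in acyclic networks.*

**Proof.** We reduce from Clique by its usual encoding as a vector sum (compare [1]). Suppose we seek a clique of size $\kappa\ge2$ in a simple graph on $\{1,\dots,N\}$ with at least one edge. Use one coordinate for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,\kappa\}$.

For each $i$, form a list with one vector per vertex $v$. This vector has entry $v$ in all coordinates $(i,j)$. For each $i<j$, form a list with one vector per ordered pair $(v,\bar v)$ of adjacent vertices. This vector has $-v$ in coordinate $(i,j)$ and $-\bar v$ in coordinate $(j,i)$. All other entries are zero, and nothing is marked.

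A zero-sum selection exists exactly when there is a clique of size $\kappa$. In that case $\Delta=\rho\alpha$ by Lemma 3.1 and (1). Otherwise $\Delta\ge(1-\varepsilon)\alpha$ by Lemma 3.2. Since $H,D\le\kappa^2$ and $L=N$, the reduction is polynomial and $k$ is bounded by a polynomial in $\kappa$. □

**Corollary 3.1.** *Fix $0<r<C$ and $0<\eta<1$. Consider the following guarantees, required for all $k$, on the cost $Z'$ of a computed solution:*

(a) $Z'-k\alpha\le(C/r-\eta)\Delta$;

(b) $Z'-Z\le(1-\eta)(\gamma-1)Z$.

*Neither can be achieved in polynomial time unless P = NP. Neither can be achieved in time $\varphi(k)$ times a polynomial, for computable $\varphi$, unless FPT = W[1]. In particular, OFOC has no efficient polynomial time approximation scheme unless FPT = W[1].*

**Proof.** Suppose $\Delta=\rho\alpha$. Then (a) gives $Z'-k\alpha\le(1-\eta\rho)\alpha$, and (b) with (2) gives $Z'-k\alpha\le(1-\eta(1-\rho))\alpha$. Either guarantee separates the two cases of Theorem 3.1 when $\varepsilon<\eta/C$. An efficient scheme run with relative error $(\gamma-1)/2$ would achieve (b), with $\eta=1/2$, in time $\varphi(k)$ times a polynomial. □

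**Remark 3.1.** By (1) and Proposition 2.2, the heuristic achieves both (a) and (b) with $\eta=0$.

## 4. Extended formulations for OFOC

### 4.1. The integrality gap of EFO

Call a spiral network *uniform* if all the sets $X_i$ have the same size, the short links between $X_i$ and $X_{i+1}$ form a perfect matching for each $i$, and so do the long links between $X_i$ and $X_{i+k}$. Its *link graph* is the undirected multigraph with the gates as vertices and the links as edges.

**Lemma 4.1.** *A uniform spiral network has $Z^e=(k+\rho)\ell$.*

**Proof.** Let $|X_i|=N$. Put $e=1/N$ on short arcs, $g=1/N$ on gates and $h=1/N$ on long arcs, with all other entries zero. Put $y=e+g+h$. Each node other than $s$ and $t$ meets exactly one arc of each kind, and both $e-g$ and $h+g$ are conserved there. The source meets $N$ short arcs and $kN$ long arcs, so the two values are $1$ and $k$. Since $Cy_a=f_a$ on long arcs, the cost is $(k+\rho)\ell$. This equals the natural lower bound. □

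**Lemma 4.2.** *For all $\ell>k\ge1$, there are uniform spiral networks whose link graphs have arbitrarily large girth.*

**Proof.** Begin with one gate at each position. Given a uniform network with link set $E$, replace each gate $x$ by the gates $(x,v)$, $v\in\mathbb F_2^E$. Replace each link $\lambda=(x,\bar x)$ by links of the same kind from $(x,v)$ to $(\bar x,v+\mathbf 1_\lambda)$. The new network is uniform.

A cycle in the new link graph projects to a closed walk that uses each old link an even number of times and never uses a link twice in succession. The links used contain a cycle, and each is used at least twice. So the girth at least doubles, and the operation can be repeated. □

**Theorem 4.1.** *For every $k\ge1$ and $0<r<C$, the suprema of $Z/Z^e$ and of $Z/Z^c$ over all instances with demand $kC+r$ both equal $\gamma$.*

**Proof.** By (4) and Proposition 2.2, $Z/Z^e\le Z/Z^c\le\gamma$. For the reverse inequality, take a uniform spiral network whose link graph has girth at least $d\ell$, and a regular optimal solution.

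The flow $f$ is a sum of $d$ directed paths, so its support meets fewer than $d\ell$ gates. A cycle of the support avoiding $s$ and $t$, with directions ignored, would yield a cycle of the link graph on these gates. Hence there is no such cycle. Split $s$ and $t$ into one leaf for each incident arc of the support. The support becomes a forest.

Since $f=Cz+r\chi$, at most $k+1$ arcs of the support meet each of $s$ and $t$. The forest thus has at most $2k+2$ leaves, and so at most $2k$ nodes of degree three or more.

The free path lies in the support. Where it changes direction, its two arcs both enter or both leave a node, and conservation requires a third arc there. So $P$ changes direction at most $2k$ times and has at most $k+1$ maximal forward segments. Their spans total at least $\ell$. Applying Lemma 2.2 to each segment and using (5), we get
$$Z\ge(k+\rho)\ell+(1-\rho)\frac{k(\ell-k-1)}{k+1}.$$
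Divide by $Z^e=(k+\rho)\ell$ and let $\ell\to\infty$. □

A gap already occurs with ten nodes. Take $C=2$, $d=3$, $\ell=3$, $X_1=\{x_1,x_2\}$ and $X_2=\{x_3,x_4\}$. Let the short links be $(x_1,x_3),(x_2,x_4)$ and the long links $(x_1,x_4),(x_2,x_3)$. Then $Z^e=9/2$. A free path without long arcs uses two gates joined by a short link, both backward, and no directed path contains both. So (5) gives $Z\ge5$. The heuristic attains $5$.

### 4.2. Arbitrary extended formulations

Fix $G,s,t,C$ and $d$. A *relaxation of size $m$* is a polyhedron in $(y,f)$-space that contains all regular solutions and is an affine image of a polyhedron given by $m$ inequalities and any number of equations. It may depend on the network and the demand in any way, but not on the costs. For example, EFO gives a relaxation of size $O(|A|)$.

We use the following result of Braun and Pokutta [5, Theorems 2.8 and 3.1]. Fix $0<\eta<1$ and let $N$ be even. Index rows by the odd sets $U\subseteq\{1,\dots,N\}$ and columns by the perfect matchings $F$ of the complete graph on $\{1,\dots,N\}$. Let $\delta(U)$ be the set of edges with exactly one end in $U$. Then the matrix with entries
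$$|F\cap\delta(U)|-\eta \tag{11}$$
has nonnegative rank $2^{\Omega(N)}$. The step from formulations to nonnegative rank below follows Yannakakis [13]; see [4] for approximate formulations.

**Theorem 4.2.** *Fix $0<r<C$ and $0<\varepsilon<1-\rho$. There is a constant $c>0$ such that, for infinitely many $n$, some acyclic network on $n$ nodes and some demand $kC+r$ have the following property. For every relaxation of size less than $2^{cn^{1/7}}$, there are nonnegative costs for which*
$$Z\ge(k+1-\varepsilon)\alpha,$$
*while the value of the relaxation is less than $(k+\rho+\varepsilon)\alpha$.*

**Proof.** For even $N$, let each of $S_1,\dots,S_{N/2}$ consist of the incidence vectors in $\mathbb Z^N$ of all two-element sets. Let one further list contain only $(-1,\dots,-1)$. The zero-sum selections are the ordered perfect matchings.

Build the network of Section 3.1. Here $R,K,q=O(N)$, $M=O(N^2)$ and $\ell=O(N^4)$. Each position has $O(N^3)$ gates, so $n=O(N^7)$.

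For an odd set $U$, mark the edges of $\delta(U)$ in the first $N/2$ lists, and let $c_U$ be the resulting cost function. Every perfect matching meets $\delta(U)$. By Lemma 3.2, the optimum for $c_U$ is at least $(k+1-\varepsilon)\ell$, and $\alpha=\ell$.

Order each perfect matching $F$ arbitrarily, and let $(y^F,f^F)$ be the solution from Lemma 3.1. It does not depend on $U$, and
$$c_U(y^F,f^F)-(k+\rho+\varepsilon)\ell=2T\ell\Big(|F\cap\delta(U)|-\frac{\varepsilon}{2T}\Big). \tag{12}$$

Suppose a relaxation of size $m$ has value at least $(k+\rho+\varepsilon)\ell$ for every $c_U$. By Farkas' lemma, on the lifted polyhedron each function $c_U-(k+\rho+\varepsilon)\ell$ is a nonnegative combination of the $m$ slacks and the constant $1$. Evaluate these identities at one fixed preimage of each $(y^F,f^F)$. By (12), the matrix (11) with $\eta=\varepsilon/(2T)$ has nonnegative rank at most $m+1$. As $\eta$ does not depend on $N$, we get $m\ge 2^{\Omega(N)}\ge2^{\Omega(n^{1/7})}$. □

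## 5. The problem with two facilities

In the two-facility problem TFOC there are no flow costs. Arc $a$ offers single units of capacity at price $w^1_a$ and batches of $C$ units at price $w^2_a$. The quantities bought are $y^1_a$ and $y^2_a$. Let $\alpha$ and $\beta$ now be the distances for the lengths $\min\{Cw^1_a,w^2_a\}$ and $\min\{rw^1_a,w^2_a\}$. With $\Delta=Z-k\alpha$ and $Z^h=k\alpha+\beta$, the inequalities (1) hold as before.

The extended formulation EFT of [7] has a copy $(e^i,g^i,h^i)$ of the variables for each facility. The sums of the two copies satisfy the flow equations of EFO, and
$$y^1\ge re^1+(C-r)g^1+Ch^1,\qquad y^2\ge e^2+g^2+h^2 .$$
Let $Z^e$ be the value of its LP-relaxation. Let $Z^c$ be the value of the natural relaxation with the two-facility cut set inequalities [7, (14)]. These include
$$\sum_{a\in B}(y_a^1+ry_a^2)\ge r(k+1) \tag{13}$$
for the set $B$ of arcs leaving the source side of any $s$–$t$ cut. The chain (4) holds by [7, Section 5.2].

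A solution of TFOC will be called regular if its flow is that of a regular solution of OFOC, and each $(y^1_a,y^2_a)$ is either $(f_a,0)$ or $(0,\lceil f_a/C\rceil)$. Relaxations in $(y^1,y^2,f)$-space are defined accordingly.

**Theorem 5.1.** *With these definitions, Propositions 2.2 and 2.3, Theorems 3.1, 4.1 and 4.2, and Corollary 3.1 hold for TFOC.*

**Proof.** By (13), the capacities $y^1_a/r+y^2_a$ admit a flow of value $k+1$. Hence $Z^c\ge(k+1)\beta$. The natural relaxation gives $Z^c\ge(k+\rho)\alpha$, and so $Z^h\le\gamma Z^c$.

For the lower bounds, convert each of our instances as follows. On long arcs and gates put $w^1_a=w^2_a=w_a$, including any surcharge. On short arcs put $w^1_a=1/C$ and $w^2_a=1$. The cheapest capacity for an integer flow then costs exactly what that flow costs in OFOC. Both problems have optimal solutions with integer flows, so $Z$ is unchanged. So are $\alpha$ and $\beta$.

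Use facility 1 on short arcs and facility 2 elsewhere. This turns the fractional solution of Lemma 4.1 into a feasible point of the LP-relaxation of EFT with the same cost. It also turns the solutions of Lemma 3.1 into regular solutions of TFOC that have the same costs and do not depend on the marks. These are the only properties of the instances used in the lower bound proofs. □
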